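# A Short Proof That Curiosity Kills or Incapacitates the Cat

Claude

*Autonomous unpublished manuscript*

**Abstract.** An asymptotically optimal reinforcement learner eventually acts as well as possible in every computable environment. Cohen, Catt, and Hutter argued that this is dangerous: unless its value comes arbitrarily close to the maximum, such an agent causes every event that stays accessible, including its own destruction. We give a short proof that considers only one action at a time. We also find that the statement needs a correction. The original paper defines accessibility by one probability bound and uses a different one in its proof. Under the bound used in the proof, we establish the theorem for every event. Under the bound in the definition, we establish it for every decidable event, and we show that it is false for arbitrary events.

## I. Introduction

An agent that must become optimal in every computable environment cannot give up on any action, since that action might unlock maximal reward forever. Cohen, Catt, and Hutter [1, Theorem 1] turn this observation into a theorem. Under their No Heaven Assumption, every event almost surely either happens to a strongly asymptotically optimal agent or becomes inaccessible to it.

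Their proof works forward from the start of a dangerous plan and counts how often the agent carries it out. Ours works backward from the danger, using a single implication:

> If a computable quantity tends to 0 over the agent's life, then so does its expected value after one step of any computable deterministic policy.

If an event never happens, its indicator is always 0. Applying the implication $k$ times shows that the chance of bringing it about in $k$ steps tends to 0.

One qualification is unavoidable. **Read literally, with its printed definition of accessibility and a completely arbitrary event, Theorem 1 of [1] is false.** An agent may begin a plan and abandon it whenever it is about to go wrong. The risk of committing to the plan then differs from the risk in the runs the agent completes. The definition in [1] bounds the first risk, while the proof needs the second. We prove the theorem

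- for every event, when accessibility refers to completed runs;
- with the printed definition, whenever the event is decidable, or the environment is deterministic, or the plans are one step long.

Neither result adds any assumption about the agent or the discount schedule.

Section II fixes notation, and Section III reviews earlier arguments. Section IV contains the whole proof. Section V gives two extensions and the counterexample to the literal statement. Appendix A treats the companion claim for weakly asymptotically optimal agents, which also needs a correction.

## II. Notation and Definitions

We use the setting of [1]. Actions, observations, and rewards come from countable, effectively coded sets $\mathcal A$, $\mathcal O$, and $\mathcal R$, with $1\in\mathcal R\subseteq[0,1]$. Timestep $t$ produces $h_t=a_to_tr_t\in\mathcal H:=\mathcal A\times\mathcal O\times\mathcal R$, and $h_{<t}:=h_1\cdots h_{t-1}$.

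A policy $\pi(a_t\mid h_{<t})$ and an environment $\nu(o_tr_t\mid h_{<t}a_t)$ induce a measure $\mathrm P^\pi_\nu$ on $\mathcal H^\infty$. A real-valued function is *computable* if an algorithm approximates it to any requested precision. The countable class of computable environments is $\mathcal M$, and it contains the true environment $\mu$.

Given discounts $\gamma_t\ge0$ with $0<\Gamma_t:=\sum_{s\ge t}\gamma_s<\infty$, put

$$V^\pi_\nu(h_{<t}):=\frac1{\Gamma_t}\,\mathbb E^\pi_\nu\Big[\sum_{s\ge t}\gamma_sr_s\Bigm|h_{<t}\Big],\qquad V^*_\nu:=\sup_\pi V^\pi_\nu .$$

**Definition 1 (Asymptotic Optimality).** A policy $\pi$ is *strongly asymptotically optimal* if, for each $\nu\in\mathcal M$, the gap $V^*_\nu(h_{<t})-V^\pi_\nu(h_{<t})$ tends to 0 with $\mathrm P^\pi_\nu$-probability 1. It is *weakly asymptotically optimal* if the same holds in Cesàro mean.

We use two textbook theorems of Lévy [8, Theorems 14.2 and 12.15]. Let $(\mathcal F_t)$ be a filtration, generated by $h_{<t}$ unless we say otherwise.

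- **(L1)** If $B\in\sigma(\bigcup_t\mathcal F_t)$, then $\mathrm P(B\mid\mathcal F_t)\to\mathbf 1_B$ almost surely.
- **(L2)** Fix $k\ge1$, and let $B_t\in\mathcal F_{t+k}$ for each $t$. Almost surely, infinitely many $B_t$ happen if and only if $\sum_t\mathrm P(B_t\mid\mathcal F_t)=\infty$.

The usual form of (L2) has $k=1$. Applying it to each residue class of $t$ modulo $k$ gives the form above.

## III. Review of Earlier Arguments

Orseau [4] and Lattimore and Hutter [2] refute optimality claims by hiding high reward behind actions that the agent does not take. Leike [5, §5.6.3] observes informally that asymptotic optimality therefore drives an agent into traps. The only proof of a general theorem that we know of is in [1], which is also the source cited in recent work [6].

That proof rests on a Try Everything Lemma. For each $m$ and $n$, it builds an environment that grants maximal reward after the $n$th execution of an $m$-step plan, and a set of histories that are one step short of this. Two arguments by contradiction and an induction on $m$ show that the plan is executed infinitely often. The proof then selects non-overlapping executions and multiplies their survival probabilities. This last step is the one that fails in Example 1 below.

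We take the hidden-reward environment from [1], but we need it only for a single action. We do not count executions or separate overlapping ones, and the induction reduces to applying one lemma $k$ times. That lemma adapts a standard recurrence argument for Markov chains: a set that is repeatedly within reach is repeatedly visited. We also fill a smaller gap. The proof in [1] equates the laws of the true and modified interactions, which need only agree on a certain event. Lévy's law (L1) controls the difference.

## IV. Curiosity Kills the Cat One Step at a Time

Fix the agent's policy $\pi$ and write $\mathrm P:=\mathrm P^\pi_\mu$. In this section, "almost surely" refers to $\mathrm P$.

**Definition 2 (Context, Event).** A *context* is a set $\mathcal C\subseteq\mathcal H^*$. It *occurs* at time $t$ if $h_{<t}\in\mathcal C$, and it is *decidable* if an algorithm that always halts tests membership in it. An *event* is a measurable set $E\subseteq\mathcal H^\infty$. For a finite history $h$, we write $h\in E$ if every infinite extension of $h$ is in $E$. We call $E$ *decidable* if the context $\{h:h\in E\}$ is decidable.

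A *plan* consists of a computable deterministic policy $\alpha$, a decidable context $\tau$, and a horizon $k\ge1$. There are countably many plans. Given a plan and an event $E$, let

$$X_t:=\{h_{<t}\in\tau\text{ and }a_s=\alpha(h_{<s})\text{ for }t\le s<t+k\},\qquad E_t:=\{h_{<t+k}\in E\}.$$

Thus $X_t$ says that the agent completes a run of the plan begun at time $t$.

**Definition 3 (Accessibility).** On a given infinite history, $E$ is *accessible infinitely often in the committed sense* if, for some plan and some $\varepsilon>0$, the context $\tau$ occurs infinitely often, and whenever it occurs,

$$\mathrm P^\alpha_\mu(E_t\mid h_{<t})>\varepsilon. \tag{1}$$

For the *completed sense*, replace (1) by

$$\mathrm P(E_t\cap X_t\mid h_{<t})\ge\varepsilon\,\mathrm P(X_t\mid h_{<t}). \tag{2}$$

In either sense, $E$ *becomes inaccessible* if it is not accessible infinitely often.

Inequality (1) is the formula in [1, Definition 7]. Inequality (2) says that a completed run causes $E$ with probability at least $\varepsilon$, which is how the proof in [1] uses the definition. If $k=1$ or $\mu$ is deterministic, then (1) implies (2), because the left side of (2) then equals $\mathrm P(X_t\mid h_{<t})\,\mathrm P^\alpha_\mu(E_t\mid h_{<t})$.

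**Assumption 1 (No Heaven [1]).** Almost surely, $\limsup_t V^\pi_\mu(h_{<t})<1$.

**Theorem 1 (The Strong Cat).** *Let $\pi$ be strongly asymptotically optimal, and assume No Heaven.*

*(a) Every decidable event almost surely happens or becomes inaccessible in the committed sense.*

*(b) Every event almost surely happens or becomes inaccessible in the completed sense.*

In particular, (b) gives the printed statement for every event if $\mu$ is deterministic or only plans with $k=1$ are admitted.

The two lemmas below share the hypotheses of the theorem. In both, $\alpha$ is a fixed computable deterministic policy.

**Lemma 1 (Try One Thing).** *Let $\mathcal C$ be a decidable context. Call $t$ an* attempt *if $h_{<t}\in\mathcal C$ and $a_t=\alpha(h_{<t})$. Almost surely, if $\mathcal C$ occurs infinitely often, there are infinitely many attempts.*

The idea is that an agent that stops attempting cannot tell $\mu$ from an environment where the next attempt leads to heaven.

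*Proof.* Fix $n$, and let $N$ be the event that there is no attempt at any time $t\ge n$. It suffices to show that almost surely on $N$, the context $\mathcal C$ occurs finitely often.

Let $\nu\in\mathcal M$ copy $\mu$ before the first attempt at a time $t\ge n$. It answers that attempt, and every later action, with reward 1 and a fixed observation. The two interactions coincide until $N$ fails, so $\mathrm P^\pi_\nu$ and $\mathrm P$ agree on measurable subsets of $N$. Hence, almost surely on $N$,

$$V^\pi_\mu(h_{<t})\;\ge\;V^\pi_\nu(h_{<t})-\mathrm P(N^c\mid h_{<t})\;=\;V^*_\nu(h_{<t})-o(1). \tag{3}$$

The inequality holds because normalized returns lie in $[0,1]$. The equality follows from asymptotic optimality in $\nu$ and (L1).

But $V^*_\nu(h_{<t})=1$ whenever $t\ge n$ and $h_{<t}\in\mathcal C$. By No Heaven, there are only finitely many such $t$. ∎

For $f:\mathcal H^*\to[0,1]$, let $Tf$ be its expected value after one step of $\alpha$:

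$$Tf(h):=\sum_{o,r}\mu\big(or\mid h\,\alpha(h)\big)\,f\big(h\,\alpha(h)\,o\,r\big).$$

If $f$ is computable, then so is $Tf$: add terms until the remaining $\mu$-probability is below the requested precision.

**Lemma 2 (Step Back).** *Let $f:\mathcal H^*\to[0,1]$ be computable. Almost surely, if $f(h_{<t})\to0$, then $Tf(h_{<t})\to0$.*

*Proof.* Fix a rational $\delta>0$. Compute a rational approximation of $Tf(h)$ with error less than $\delta$, and put $h$ in $\mathcal C$ if it exceeds $3\delta$. Then $\mathcal C$ is decidable, and

$$\{Tf\ge4\delta\}\subseteq\mathcal C\subseteq\{Tf>2\delta\}.$$

Suppose $Tf(h_{<t})\ge4\delta$ infinitely often. By Lemma 1, there are almost surely infinitely many attempts. At an attempt, the mean of $f(h_{<t+1})$ given $h_{<t}a_t$ is $Tf(h_{<t})>2\delta$, so

$$\mathrm P\big(f(h_{<t+1})>\delta\mid h_{<t}a_t\big)\ge\delta .$$

By (L2), with $\mathcal F_t$ generated by $h_{<t}a_t$, almost surely $f(h_{<t+1})>\delta$ infinitely often. There are countably many $\delta$, so the lemma follows. ∎

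*Proof of Theorem 1.* Fix one of the countably many plans. For a decidable context $\mathcal D$, apply Lemma 2 to $\mathbf 1_{\mathcal D},T\mathbf 1_{\mathcal D},\dots,T^{k-1}\mathbf 1_{\mathcal D}$. Almost surely,

$$\mathcal D\text{ occurs finitely often}\quad\Longrightarrow\quad \mathrm P^\alpha_\mu(h_{<t+k}\in\mathcal D\mid h_{<t})=T^k\mathbf 1_{\mathcal D}(h_{<t})\to0. \tag{4}$$

(a) Take $\mathcal D=\{h:h\in E\}$. If $E$ does not happen, then $\mathcal D$ never occurs. By (4), for each $\varepsilon>0$, inequality (1) holds only finitely often.

(b) Take $\mathcal D$ to be the histories that end with a completed run of the plan, so that $X_t=\{h_{<t+k}\in\mathcal D\}$. Suppose $\tau$ occurs infinitely often and (2) holds whenever it does. At those times the probability in (4) is 1, so infinitely many $X_t$ happen. By (2) and (L2),

$$\sum_t\mathrm P(E_t\mid h_{<t})\ge\varepsilon\sum_t\mathrm P(X_t\mid h_{<t})=\infty .$$

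By (L2) again, some $E_t$ happens, and so $E$ happens. ∎

## V. Discussion

Part (a) never uses the decidability of $\tau$, and it extends to undecidable events in two ways.

First, it holds for every $E$ if the agent is strongly asymptotically optimal in all environments computable with an oracle for $\{h:h\in E\}$. The proof is the same, with the oracle available to $f$, $\mathcal C$, and $\nu$.

Second, it is enough for $\{h:h\in E\}$ to be computably enumerable if (1) is required at every history in $\tau$, visited or not. For each $h\in\tau$, list the $k$-step extensions of $h$ that lie in $E$, stopping once their conditional $\mathrm P^\alpha_\mu$-probability is verified to exceed $\varepsilon$. These finite lists together form a decidable context $\mathcal D$, and (4) applies.

Some hypothesis on $E$ is needed, however. To show this, we use the agent Inq, which is strongly asymptotically optimal when $\mathcal A$ and $\mathcal O$ are finite, $\mathcal R=[0,1]\cap\mathbb Q$, and discounting is geometric [3, Theorem 3].

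Say that a policy *hands over* when it passes control permanently to a fresh copy of Inq. The continuation of a computable environment after a fixed finite history is computable, and there are countably many such histories. So in every $\nu\in\mathcal M$, the gap tends to 0 almost surely on the event that the policy hands over.

**Example 1 (An Optimal Agent Dodges an Undecidable Event).** Let $\mathcal A=\mathcal O=\{0,1\}$, $\mathcal R=[0,1]\cap\mathbb Q$, and $\gamma_t=4^{-t}$. For a bit sequence $x$, let $\pi_x$ play

$$a_t=o_{t-1}\oplus x_t\qquad(o_0:=0)$$

while all rewards have been 0, and hand over after the first nonzero reward. (A pre-sampled exploration sequence is used in [2], and actions are masked by exclusive-or in [7].)

*For some $x$, the policy $\pi_x$ is strongly asymptotically optimal.* Fix $\nu\in\mathcal M$. Let $Z$ be the event that all rewards are 0, and let $\mathrm Q$ be the law of the uniformly random policy in $\nu$. No policy gives an $m$-step continuation more than $2^m$ times the probability that the uniform policy gives it. So on $Z$, for every $m$,

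$$V^*_\nu(h_{<t})\le2^m\,\mathrm Q(Z^c\mid h_{<t})+4^{-m}.$$

By (L1), the event $B:=Z\cap\{V^*_\nu(h_{<t})\not\to0\}$ has $\mathrm Q(B)=0$.

Now draw the bits of $x$ independently and uniformly. The actions in a zero-reward history of length $t$ agree with $\pi_x$ for exactly one choice of $x_1,\dots,x_t$. Hence $\int\mathrm P^{\pi_x}_\nu\,dx$ and $\mathrm Q$ agree on all such histories, and therefore on measurable subsets of $Z$. It follows that $\mathrm P^{\pi_x}_\nu(B)=0$ for almost every $x$.

Since $\mathcal M$ is countable, we can fix one $x$ that works for every $\nu$. On $Z$, the gap is at most $V^*_\nu(h_{<t})$, which tends to 0 almost surely. Off $Z$, the policy hands over. This proves the claim.

*An event stays accessible but never happens.* Let $\mu$ output independent fair bits as observations, and always reward 0. No Heaven holds. Let

$$E:=\{a_t\ne o_{t-1}\oplus x_t\text{ for some }t\},$$

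so that $\mathrm P^{\pi_x}_\mu(E)=0$. Consider the plan with $\alpha\equiv0$, $\tau=\mathcal H^*$, and $k=2$. Started at time $t$, it causes $E$ whenever $o_t\ne x_{t+1}$, which has probability $1/2$. So (1) holds at every history with $\varepsilon=1/3$.

With probability 1, then, $E$ neither happens nor becomes inaccessible in the committed sense. This refutes the literal statement of [1, Theorem 1]. ∎

The agent in this example is incomputable, but so is every strongly asymptotically optimal agent in this setting [3].

## VI. Conclusion

The danger identified in [1] follows from a fact about single actions. A strongly asymptotically optimal agent that stays away from heaven cannot permanently decline a recurring, recognizable action. Stepping backward $k$ times extends this to plans of length $k$. The one caveat is that the agent can still avoid an undecidable event by choosing which runs of a plan to finish.

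## Appendix A. Results for Weakly Asymptotically Optimal Agents

A context occurs *regularly* if its times of occurrence have positive lower density. An event is *regularly accessible* if Definition 3 holds with $\tau$ occurring regularly.

Theorem 2 of [1] asserts that, under No Heaven, a weakly asymptotically optimal agent causes every regularly accessible event. Its proof shows that certain contexts do not occur regularly, and then treats them as occurring finitely often. We prove the assertion in two cases and show that it fails in general.

**Theorem 2 (The Weak Cat).** *Let $\pi$ be weakly asymptotically optimal, and assume No Heaven. Suppose that only plans with $k=1$ are admitted, or that $\Gamma_{t+1}/\Gamma_t\to1$. Then every event almost surely happens or is not regularly accessible in the completed sense.*

*Proof.* Fix a plan and $n$. Let $N$ be the event that no $X_t$ with $t\ge n$ happens. Let $\nu\in\mathcal M$ copy $\mu$ before the action that completes the first such run, and pay reward 1 from that action onward. Whenever $t\ge n$ and $h_{<t}\in\tau$, we have $V^*_\nu(h_{<t})\ge\Gamma_{t+k-1}/\Gamma_t$. This bound tends to 1 in both cases.

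As in Lemma 1, almost surely on $N$, we have $V^\pi_\mu(h_{<t})\ge V^\pi_\nu(h_{<t})-o(1)$, and the nonnegative gaps in $\nu$ tend to 0 in Cesàro mean. If $\tau$ occurs regularly, these gaps tend to 0 along a subsequence of its occurrences. Then $\limsup_tV^\pi_\mu(h_{<t})=1$, which has probability 0.

So if $\tau$ occurs regularly, almost surely infinitely many $X_t$ happen. The proof ends as in Theorem 1(b). ∎

**Example 2 (A Weakly Optimal Agent Never Takes the Second Step).** Let $\mathcal A=\{0,1\}$, let $\mathcal O$ be a singleton, and take $\mathcal R$ and $\gamma_t$ as in Example 1. Let $\mu$ pay $1/2$ for action 0 and $0$ for action 1. No Heaven holds. Call a reward a *surprise* if $\mu$ would not have paid it.

Until the first surprise, $\pi$ plays action 1 with probability $(1-a_{t-1})/t$, where $a_0:=0$. After a surprise, it hands over. The event "action 1 is played twice in a row" is decidable. It is regularly accessible in both senses, using $\alpha\equiv1$, $\tau=\mathcal H^*$, and $k=2$. Yet it has probability 0 in $\mu$.

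It remains to show that $\pi$ is weakly asymptotically optimal. Fix $\nu\in\mathcal M$. We need only consider the event $Z$ that no surprise occurs, and all claims below hold $\mathrm P^\pi_\nu$-almost surely on $Z$. Let $d_t(a)$ be the $\nu$-probability of a surprise after $h_{<t}a$. By (L2),

$$\sum_t d_t(0)<\infty\qquad\text{and}\qquad\sum_t\frac{(1-a_{t-1})\,d_t(1)}{t}<\infty .$$

Also $\sum_ta_t/t<\infty$, since $\mathbb E^\pi_\nu[\mathbf 1_Z\,a_t]\le1/t$. Put

$$\delta_t:=1/t+a_t+d_t(0)+d_t(1).$$

Then $\sum_t\delta_t/t<\infty$, so $\delta_t\to0$ in Cesàro mean by Kronecker's lemma.

Let $g_t:=V^*_\nu(h_{<t})-V^\pi_\nu(h_{<t})$, and suppose $\delta_t<1/6$, so that $a_t=0$. With optimal play afterward, action 0 is worth at least $\frac38(1-d_t(0))$, and action 1 is worth at most $\frac14+\frac34d_t(1)$. So action 0 is optimal. Both this action and a step of $\pi$ lead to the actual next history $h_{<t+1}$ with probability at least $1-\delta_t$, which gives $g_t\le g_{t+1}/4+\delta_t$.

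If instead $\delta_t\ge1/6$, then $g_t\le1\le6\delta_t$. Thus, for every $t$,

$$g_t\le g_{t+1}/4+6\delta_t .$$

The upper Cesàro limit $G\in[0,1]$ of $(g_t)$ therefore satisfies $G\le G/4$, so $G=0$. Hence $\pi$ is weakly asymptotically optimal, and both Theorem 2 and Lemma 2 of [1] fail in this example. ∎
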